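\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bbe}{\boldsymbol\beta}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Averaged regression quantiles under an arbitrary design]{Averaged regression quantile processes under an arbitrary design, with application to the expected shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The averaged regression quantile and its two-step version are known to be asymptotically equivalent to the empirical quantile of the model errors, if the design is regular and the number $p$ of regressors is fixed. We prove a finite-sample bound which holds for every design matrix. For a Lipschitz error density, the equivalence holds for all designs if and only if $n^{-1/2}(|e_1|+\dots+|e_p|)\to0$ in probability. If the errors also have a finite mean, the worst-case remainder of the two-step process has the exact order $p/n+p^{1/4}n^{-3/4}\sqrt{\log n}$. The bound extends into the tails, and the method also applies to the expected shortfall.
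\end{abstract}
\maketitle

\section{Introduction}

Many measures of a financial or environmental risk are functionals of a quantile function. The best known is the expected shortfall
\begin{equation}\label{ES}
-\frac1\alpha\int_0^\alpha F^{-1}(u)\,du,\qquad 0<\alpha<1,
\end{equation}
see \cite{AT}. The variable of interest is often observed only together with the effects of covariates which the analyst did not choose. The covariates may be numerous, and they may contain leverage points or indicators of rare events. It is therefore desirable to have a theory which assumes nothing about them.

Consider the model
\begin{equation}\label{model}
Y_i=\beta_0+\mathbf x_i^\top\bbe+e_i,\qquad i=1,\dots,n,
\end{equation}
where the errors are independent, with distribution function $F$ and density $f$, and $\mathbf x_i\in\R^p$ with $p=p_n\ge1$. By a \emph{design} we mean any nonrandom matrix $\mathbf X_n^*$ of rank $p+1$ with rows $(1,\mathbf x_i^\top)$. The regression $\alpha$-quantile $(\hat\beta_{n0}(\alpha),\widehat\bbe_n(\alpha))$ of \cite{KB} minimizes
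$$\sum_{i=1}^n\rho_\alpha(Y_i-b_0-\mathbf x_i^\top\mathbf b),\qquad \rho_\alpha(z)=z(\alpha-I[z<0]).$$
If there are several minimizers, we take the one with the lexicographically smallest vector of fitted values. The \emph{averaged regression quantile} \cite{BK,JP14} and the \emph{averaged two-step regression quantile} \cite{JP05,JSP} are
$$\bar B_n(\alpha)=\hat\beta_{n0}(\alpha)+\bar{\mathbf x}_n^\top\widehat\bbe_n(\alpha),\qquad
\widetilde B_n(\alpha)=\big(Y_i-(\mathbf x_i-\bar{\mathbf x}_n)^\top\widetilde\bbe_{nR}\big)_{n:\lceil n\alpha\rceil}.$$
Here $\widetilde\bbe_{nR}$ is the R-estimator of the slopes generated by $\varphi_\lambda(u)=\lambda-I[u<\lambda]$, with $\lambda\in(0,1)$ fixed. Put $\mu_n=\beta_0+\bar{\mathbf x}_n^\top\bbe$ and $Q_n(\alpha)=e_{n:\lceil n\alpha\rceil}$.

Jure\v ckov\'a, Schindler and Picek \cite[Theorem 2]{JSP} showed that
\begin{equation}\label{old}
\widetilde B_n(\alpha)-\mu_n-Q_n(\alpha)=o_p(n^{-1/2}),\qquad \widetilde B_n(\alpha)-\bar B_n(\alpha)=o_p(n^{-1/2})
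\end{equation}
uniformly over $\varepsilon\le\alpha\le1-\varepsilon$. They assume a fixed $p$, finite Fisher information, a positive definite limit of the covariance matrix of the regressors, Noether's condition, and $\max_i\|\mathbf x_i-\bar{\mathbf x}_n\|=o(n^{1/4})$. The later applications to quantile functionals \cite{JPK} and to autoregression \cite{JP26} also work with a fixed dimension and regular regressors.

The first relation in (\ref{old}) belongs to the theory of residual empirical processes; see \cite{Koul} for fixed $p$. For growing $p$, Mammen \cite{Mam} expanded the process of residuals of smooth M-estimators and found a bias which dominates when $p^2/n\to\infty$. The closest result without design conditions is due to Chen and Lockhart \cite{CL}. It covers least squares, and estimators whose fitted values are as accurate, and it requires a finite variance, a bounded $f'$ and $p^3\log^2p/n\to0$. Regression quantile processes of growing dimension were studied in \cite{BCCF,CVC}, and tail levels with fixed $p$ in \cite{Ch}, in each case under conditions on the regressors.

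Our aim is to remove all conditions on the design and to find exactly how large $p$ may then be. Theorems \ref{T1} and \ref{T2} give a finite-sample bound whose constants depend neither on the design nor on $p$. For bounded $p$ it yields (\ref{old}) whenever $f$ is uniformly continuous and positive on $\{0<F<1\}$. If $f$ is moreover Lipschitz, then (\ref{old}) holds for all designs \emph{if and only if}
\begin{equation}\label{iff}
n^{-1/2}(|e_1|+\dots+|e_p|)\to0\quad\text{in probability}
\end{equation}
(Theorem \ref{T4}). For errors with a finite mean this says that $p^2/n\to0$. The remainders in (\ref{old}) are then
$$O_p\big(p/n+p^{1/4}n^{-3/4}\sqrt{\log n}\,\big),$$
and the first remainder attains this order (Theorem \ref{T3}). For fixed $p$ it is the order found by Kiefer \cite{Kie} for the Bahadur remainder of the sample quantile process. Under a condition on the tails of $F$, the level may also approach $0$ or $1$.

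The proofs do not use a Bahadur representation of the slopes, which need not even be consistent here. They rest on a bound for the fitted values which is valid in every linear subspace, and on conditioning on the fit and on the signs of its residuals.

\section{Behavior of $\bar B_n(\alpha)$ under an arbitrary design}

Let $W\subset\R^n$ be the column space of $\mathbf X_n^*$. It contains $\one=(1,\dots,1)^\top$ and has dimension $d=p+1$. Let $\hat u=\hat u(\alpha)$ be the lexicographically smallest minimizer of $\sum_i\rho_\alpha(e_i-u_i)$ over $u\in W$, and put
$$\bar u=n^{-1}\sum_i\hat u_i,\qquad v=\hat u-\bar u\one .$$
By equivariance, $\bar B_n(\alpha)-\mu_n=\bar u(\alpha)$. The minimal value is concave in $\alpha$, with supergradient $n(\bar e-\bar u(\alpha))$. Hence $\bar u(\alpha)$ is nondecreasing, as shown in \cite{BK}. Perturbing $\hat u$ in the directions $\pm\one$ gives
\begin{equation}\label{count}
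\#\{i:e_i<\hat u_i\}\le n\alpha\le\#\{i:e_i\le\hat u_i\}.
\end{equation}

We shall work under one of the following conditions.
\begin{description}
\item[(F1)] \emph{Continuity.} The density $f$ is uniformly continuous on $\R$ and positive on $\{0<F<1\}$.
\item[(F2)] \emph{Smoothness.} (F1) holds and $f$ is Lipschitz on $\R$.
\item[(F3)] \emph{Regular tails.} (F2) holds, and $\sigma=F(1-F)/f$ satisfies $|\sigma'|\le\kappa<1$ a.e.\ outside a compact subinterval of $\{0<F<1\}$.
\end{description}
The first two conditions involve no moments. The third is of the von Mises type. It holds for the normal, logistic and Laplace laws, and for Student's law with more than one degree of freedom. Define
\begin{gather*}
\omega(x)=x+\sup_{|y-z|\le x}|f(y)-f(z)|,\qquad m(b)=\E\min\{1,(1+|e_1|)/b\},\\
r(b,k)=\sqrt b\,\omega\big(\sqrt{b/k}\big)+(b/k)^{1/4}\sqrt{\log k}.
\end{gather*}
Notice that $\omega(x)\le(1+x/y)\omega(y)$ for $x,y>0$, and that $m(b)\ge1/b$ for $b\ge1$. We measure the remainder in units of the standard error of $Q_n(\alpha)$:
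\begin{equation}\label{Delta}
\bar\Delta_n(a)=\sup_{a\le\alpha\le1-a}\frac{\sqrt n\,f(F^{-1}(\alpha))}{\sqrt{\alpha(1-\alpha)}}\,\big|\bar B_n(\alpha)-\mu_n-Q_n(\alpha)\big|,\qquad 0<a<\tfrac12 .
\end{equation}

\begin{theorem}\label{T1}
Under (F1) there are constants $c,C>0$, depending only on $F$ and $a$, such that for every $n$, every design and every $b\in[1,cna]$,
$$\PP\{\bar\Delta_n(a)>C\,r(b,na)\}\le C\,p\,m(b).$$
Under (F3) the constants do not depend on $a$.
\end{theorem}

The proof needs five lemmas. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, may change from line to line. They depend only on the quantities allowed in the statement being proved. Put $T(x)=\max\{-1,\min(x,1)\}$ and
$$H(w)=\sum_i\min(w_i^2,|w_i|^{1/2}),\qquad K(w)=\sum_i\min(w_i^2,|w_i|).$$
Then $\sum_iT(w_i)^2\le H(w)\le K(w)$, and $H(\delta w)\le\delta^{1/2}H(w)$ for $0\le\delta\le1$. Also $H(w+w')\le2H(w)+2H(w')$, and the same holds for $K$. The loss $K$ was used for quantile fits in \cite{PC}. Suprema with a subtracted penalty, as in the next lemma, were used in \cite{LRS}.

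\begin{lemma}\label{L1}
Let $e_1,\dots,e_n$ be i.i.d.\ with any law, and let $\PP(e_1\in\mathcal E)\le\pi$. Let $\mathcal F$ be a pointwise measurable VC-subgraph class of functions such that
$$g(e,0)=0,\qquad |g(e,x)-g(e,y)|\le2I[e\in\mathcal E]\min(1,|x-y|).$$
Then for every $\gamma>0$, with $C$ depending only on the VC index,
$$\E\sup_{g\in\mathcal F,\,w\in W}\Big\{\Big|\sum_i\big(g(e_i,w_i)-\E g(e_i,w_i)\big)\Big|-\gamma H(w)\Big\}\le Cd(1+\pi/\gamma).$$
\end{lemma}

\begin{proof}
For $z>0$ let $\mathcal B=\{w\in W:H(w)\le z\}$, and let $X(z)$ be the supremum of the absolute centered sum over $\mathcal F\times\mathcal B$. The set $\mathcal B$ is compact and star-shaped, has positive volume in $W$, and satisfies $\mathcal B+\mathcal B\subset16\mathcal B$. Put
$$J=\{i:e_i\in\mathcal E\},\qquad |w|_J^2=\sum_{i\in J}T(w_i)^2,\qquad D=\sup_{w\in\mathcal B}|w|_J .$$
Then $|w-w'|_J$ is a pseudometric. Let $H_J$ be the sum defining $H$ restricted to $J$, and let $U$ be the Lebesgue average of $H_J$ over $\mathcal B$. By Fubini's theorem, $\E U\le\pi z$.

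The set $\mathcal B'=\{w\in\mathcal B:H_J(w)\le2U\}$ has at least half the volume of $\mathcal B$. For $0<\delta\le1$ we have $|w|_J\le\delta^{1/4}\sqrt{2U}$ on $\delta\mathcal B'$. If points of $\mathcal B$ are more than $2\delta^{1/4}\sqrt{2U}$ apart, the translates of $\delta\mathcal B'$ by these points are disjoint subsets of $16\mathcal B$. There are thus at most $2(16/\delta)^d$ such points. Hence $\mathcal B$ has an $x$-net of log-cardinality at most $Cd\log(2+\sqrt U/x)$.

For each point $w$ of the net, the vectors $(g(e_i,w_i))_{i\le n}$, $g\in\mathcal F$, have an envelope of Euclidean norm at most $2D$. By the covering bound for VC classes \cite[Theorem 2.6.7]{VW}, they have a Euclidean $x$-net of size $(CD/x)^C$ for $x\le2D$. Symmetrization and Dudley's entropy bound \cite[Sections 2.2--2.3]{VW} now give
$$\E X(z)\le C\,\E\int_0^{2D}\!\sqrt{d\log\big(2+(D+\sqrt U)/x\big)}\,dx\le C\sqrt d\,(\E D+\sqrt{\pi z}).$$
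Applied to the single function $I[e\in\mathcal E]T(x)^2$, this gives $\E D^2\le\pi z+C\sqrt d(\E D+\sqrt{\pi z})$. Therefore $\E D\le C(\sqrt{\pi z}+\sqrt d)$, and $\E X(z)\le C(\sqrt{d\pi z}+d)$.

The centered summands are bounded by $4$. The Hoffmann-J\o rgensen inequality \cite[Theorem 6.20]{LT} thus gives $\|X(z)\|_4\le C(\E X(z)+1)$. Put $A=d(1+\pi/\gamma)$ and $X_l=X(2^lA/\gamma)$, so that $\|X_l\|_4\le C2^{l/2}A$. The supremum in the lemma is at most $X_0+\sum_{l\ge1}(X_l-2^{l-1}A)^+$, and
$$\E(X_l-2^{l-1}A)^+\le \E X_l^4/(2^{l-1}A)^3\le C2^{-l}A.$$
Summation over $l$ completes the proof.
\end{proof}

For rare events, the additive term $Cd$ can be removed. This will allow us to sum over all scales without losing a logarithm.

\begin{lemma}\label{L2}
Let $J$ contain each index independently with probability $\pi$, and put
$$M_J(\gamma)=\sup_{w\in W}\big\{\#\{i\in J:|w_i|\ge1\}-\gamma H(w)\big\},\qquad\gamma>0.$$
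If $\gamma\ge8\pi$, then $\E M_J(\gamma)+\PP\{M_J(\gamma)>0\}\le Cd\pi/\gamma$.
\end{lemma}

\begin{proof}
If $M_J(\gamma)>0$, then $M_J(\gamma/2)\ge1/2$. So it suffices to bound the expectation for $\gamma\ge4\pi$. We may assume that $\pi>0$ and $\gamma<1$, since otherwise $M_J(\gamma)=0$. Let $l=\lfloor\gamma/(4\pi)\rfloor$. Give each index, independently, at most one of the labels $1,\dots,l$, each with probability $\pi$. This produces disjoint sets $J_1,\dots,J_l$, each distributed as $J$. Let $J^*$ be their union.

Take any $w^1,\dots,w^l\in W$, and let $w=\sum_j\pm w^j$ with independent fair signs. If $|w_i^j|\ge1$, then $|w_i|\ge1$ with probability at least $1/2$. The function $\min(x,x^{1/4})$ is concave and subadditive, so the mean of $H(w)$ is at most $\sum_jH(w^j)$. Averaging over the signs and optimizing over the $w^j$, we obtain
$$\tfrac12\sum_{j=1}^lM_{J_j}(\gamma)\le M_{J^*}(\gamma/2)\le\sup_{w\in W}\Big\{\sum_i(I[i\in J^*]-l\pi)T(w_i)^2-\tfrac\gamma4H(w)\Big\},$$
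where we used $l\pi\le\gamma/4$. By Lemma \ref{L1}, the right side has expectation at most $Cd$. Hence $\E M_J(\gamma)\le Cd/l\le Cd\pi/\gamma$.
\end{proof}

We next localize in $\alpha$. Let $\Lambda=\log\{F/(1-F)\}$, so that $\Lambda'=1/\sigma$. A \emph{window} has a center $t_0\in[F^{-1}(a),F^{-1}(1-a)]$, a scale $s=c_1\sigma(t_0)$ with $c_1$ a small constant, and the parameters
$$\tau=F(t_0)(1-F(t_0)),\qquad k=n\tau.$$
When working in a window we replace $e_i$ by $(e_i-t_0)/s$ and keep the notation, except that $\omega$ and $m$ always refer to the original law. This does not change (\ref{Delta}). In the new units,
\begin{equation}\label{W}
f(x)\asymp F(x)(1-F(x))\asymp\tau,\quad |f(x)-f(y)|\le C\tau\omega(|x-y|),\quad x,y\in[-4,4],
\end{equation}
and under (F3) also
\begin{equation}\label{tail}
\int_\R e^{-|\Lambda(x)-\Lambda(0)|}\,dx\le C.
\end{equation}

Indeed, for fixed $a$, (\ref{W}) follows from compactness. Under (F3), the function $\sigma$ is Lipschitz. In the original units, $\sigma\asymp s$ and $|\Lambda-\Lambda(t_0)|\le C$ on $[t_0-4s,t_0+4s]$, so this interval lies in $\{0<F<1\}$. There $f=F(1-F)/\sigma$ satisfies $f\asymp\tau/s$ and $|f'|\le C\tau/s^2$, which is (\ref{W}). Moreover, $d\log\sigma/d\Lambda=\sigma'$, so $\sigma(t)\le C\sigma(t_0)e^{\kappa|\Lambda(t)-\Lambda(t_0)|}$. The substitution $dt=\sigma\,d\Lambda$ gives (\ref{tail}).

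In a window, let $\mathcal E=(-\infty,4]$ if $F(0)\le1/2$, and $\mathcal E=[-4,\infty)$ otherwise. Then $\PP(e_1\in\mathcal E)\le C\tau$. For $|q|\le1/4$ and $\alpha=F(q)$ we write, using Knight's identity \cite{Kn},
$$L_q(w)=\sum_i\{\rho_\alpha(e_i-q-w_i)-\rho_\alpha(e_i-q)\}=\sum_i\int_0^{w_i}\{I[e_i\le q+y]-F(q)\}\,dy.$$

\begin{lemma}\label{L3}
For each window and each $b\ge1$ there is an event $\Omega_b$ on which
\begin{gather}
\sum_iI[e_i\in\mathcal E]\,T(w_i)^2\le C\tau K(w)+b,\label{a}\\
\Big|\sum_i\int_0^{T(w_i)}\{I[e_i\le t+\theta y]-F(t+\theta y)\}I[y>y_0]\,dy\Big|\le\tau K(w)+b,\label{b}\\
L_q(w)\ge c\tau K(w)-b\label{c}
\end{gather}
for all $w\in W$, $|t|\le1$, $\theta\in\{0,1\}$, $y_0\in\R$ and $|q|\le1/4$. We have $\PP(\Omega_b^c)\le Cd\,m(b)$ under (F1), and $\PP(\Omega_b^c)\le Cd/b$ under (F3).
\end{lemma}

\begin{proof}
Apply Lemma \ref{L1} to $I[e\in\mathcal E]T(x)^2$ and to the functions $\int_0^{T(x)}I[e\le t+\theta y]I[y>y_0]dy$. If $F(0)>1/2$, first subtract $1$ from $I[e\le t+\theta y]$, which does not change the centered sums. These functions are semialgebraic of bounded complexity, so they form a VC-subgraph class. Take $\gamma=\delta\tau$, with a constant $\delta\in(0,1)$ chosen below. The centered sums are then bounded by $\delta\tau H(w)+Z$, where $Z\ge0$ and $\E Z\le Cd/\delta$. This gives (\ref{a}) and (\ref{b}) when $Z\le b$. By (\ref{W}), it also shows that the integrals from $0$ to $T(w_i)$ contribute to $L_q(w)$ at least
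$$c\tau\sum_iT(w_i)^2-\delta\tau H(w)-Z.$$

For $j\ge0$ put $\eta_{ij}=I[e_i\le2^{j-1}]$ and $\pi_j=F(2^{j-1})$. We have $\pi_0-F(q)\ge c\tau$. Hence, for $2^j\le y\le2^{j+1}$,
$$I[e_i\le q+y]-F(q)\ge(\pi_0/\pi_j)(\eta_{ij}-\pi_j)+c\tau .$$
Let $\phi(x)=\min\{(x-1)^+,1\}$, $\gamma_j=\delta\tau\pi_j/\pi_0$ and
$$Z_j=\frac{\pi_0}{\pi_j}\sup_{w\in W}\Big\{\sum_i\phi(w_i)(\pi_j-\eta_{ij})-\gamma_jH(w)\Big\}.$$
The range $2^j\le y\le2^{j+1}$ then contributes to $L_q(w)$ at least
$$2^j\Big\{c\tau\sum_i\phi(2^{-j}w_i)-\delta\tau H(2^{-j}w)-Z_j\Big\}.$$
Negative $y$ are treated by reflection, which gives variables $Z_j'$. Now
$$\sum_{j\ge0}2^j\phi(2^{-j}x)=(x-1)^+,\qquad \sum_{j\ge0}2^jH(2^{-j}w)\le6K(w),$$
and $T(x)^2+(|x|-1)^+=\min(x^2,|x|)$. Consequently
$$L_q(w)\ge(c-13\delta)\tau K(w)-Z^*,\qquad Z^*=Z+\sum_{j\ge0}2^j(Z_j+Z_j').$$
We fix $\delta<c/26$ and put $\Omega_b=\{Z^*\le b\}$.

The supremum in $Z_j$ has expectation at most $Cd\pi_j(1-\pi_j)/\gamma_j$. If $\gamma_j\le8\min(\pi_j,1-\pi_j)$, this follows from Lemma \ref{L1}. If $\gamma_j>8\pi_j$, the supremum is zero. If $\gamma_j>8(1-\pi_j)$, it follows from Lemma \ref{L2}, because $\pi_j-\eta_{ij}\le1-\eta_{ij}$. Thus
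\begin{equation}\label{Zj}
\E Z_j\le Cd\,\frac{\pi_0^2(1-\pi_j)}{\tau\pi_j}\le Cd\,e^{\Lambda(0)-\Lambda(2^{j-1})}.
\end{equation}
Under (F3), this and (\ref{tail}) give $\E Z^*\le Cd$, and Markov's inequality applies.

Under (F1) we have $\tau\asymp s\asymp1$ and $|t_0|\le C$. By (\ref{Zj}),
$$\sum_{2^j<b}2^j\,\E Z_j\le Cd\sum_{2^j<b}2^j\,\PP(e_1>2^{j-1})\le Cd\,b\,m(b).$$
All $Z_j$ with $2^j\ge b$ are bounded by the single variable $M_J(\delta\tau)$, where $J=\{i:e_i>b/2\}$. By Lemma \ref{L2}, it is positive with probability at most $Cd\,\PP(e_1>b/2)\le Cd\,m(b)$. This bound is trivial if the hypothesis of that lemma fails. The same holds for the $Z_j'$, and Markov's inequality completes the proof.
\end{proof}

The next lemma is a consequence of the description of basic solutions by Koenker and Bassett \cite{KB}, which also underlies their formula for the finite-sample density.

\begin{lemma}\label{L4}
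Fix $\alpha$. With probability $1$, the set $h=\{i:e_i=\hat u_i\}$ has $d$ elements. Let $\mathcal G$ be generated by $h$, $\hat u$ and $\eta_i=I[e_i\le\hat u_i]$, $i\notin h$. Given $\mathcal G$, the errors $e_i$, $i\notin h$, are independent. The law of $e_i$ is $F$ conditioned on $(-\infty,\hat u_i]$ if $\eta_i=1$, and on $(\hat u_i,\infty)$ if $\eta_i=0$.
\end{lemma}

\begin{proof}
If a nonzero $w\in W$ vanished on $h$, then both $\hat u\pm\delta w$ would be minimizers for small $\delta$, contrary to the choice of $\hat u$. So $h$ contains a basis, that is, a set $h'$ of $d$ indices on which the restriction of $W$ is bijective. For a fixed basis $h'$, let $u'\in W$ interpolate the errors on $h'$. Almost surely $e_i\ne u_i'$ for all $i\notin h'$. This proves the first claim.

Put $\eta_i'=I[e_i\le u'_i]$. The derivative of the objective at $u'$ in the direction $w$ is
$$\sum_{i\in h'}\rho_\alpha(-w_i)+\sum_{i\notin h'}(\eta_i'-\alpha)w_i.$$
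The objective is convex and piecewise linear. Hence $u'=\hat u$ if and only if this derivative is nonnegative on $W$ and positive for lexicographically negative $w$. This property depends only on $(h',\eta')$. For a fixed pair which has it, the event $\{h=h',\eta=\eta'\}$ is a.s.\ equal to $\bigcap_{i\notin h'}\{I[e_i\le u_i']=\eta_i'\}$. Given the errors on $h'$, this event restricts each remaining error separately, and the claim follows.
\end{proof}

For a set $G$ of indices, write
$$S_G(t)=\sum_{i\in G}\{I[e_i\le t+v_i]-I[e_i\le t]\},\qquad \chi_i=\big|I[e_i\le\hat u_i]-I[e_i\le\bar u]\big|.$$

\begin{lemma}\label{L5}
In a window, let $d\le b\le ck$, $|q|\le1/4$, $\alpha=F(q)$ and $G=\{i\notin h:|v_i|\le1/2\}$. On $\Omega_b$,
\begin{equation}\label{fit}
|\bar u|\le\tfrac12,\qquad \tau K(v)\le Cb,\qquad \sum_{i\notin G}\chi_i\le Cb .
\end{equation}
Let $t$ be $\mathcal G$-measurable and satisfy, on $\Omega_b$,
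\begin{equation}\label{t}
f(t)\le C\tau,\qquad |f(t+y)-f(t)|\le C\tau\omega(|y|)\quad\text{for }|y|\le\tfrac12 .
\end{equation}
Put $\xi=\sqrt{kb}\,\omega(\sqrt{b/k})$, so that $\xi\ge b$. Then for every $x>0$,
\begin{equation}\label{key}
\PP\Big\{\Omega_b,\ |S_G(t)|>C\Big[\xi+\big(x\sqrt{kb}\,f(t)/\tau\big)^{1/2}+x\Big]\Big\}\le2e^{-x}.
\end{equation}
\end{lemma}

\begin{proof}
We work on $\Omega_b$. Let $w=\hat u-q\one$. The left derivative of $z\mapsto L_q(zw)$ at $z=1$ is nonpositive, which means that
$$L_q(w)+\sum_i|e_i-q|\,I[e_i\text{ lies strictly between }q\text{ and }\hat u_i]\le0.$$
By (\ref{c}), the last sum is at most $b$, and $\tau K(w)\le Cb$. Hence
$$|\bar u-q|\le\sqrt{K(w)/n}+K(w)/n\le C\sqrt{b/k}\le\tfrac14,$$
and $\tau K(v)\le2\tau K(w)+2k(\bar u-q)^2\le Cb$.

Put $\nu_i=\tau+I[e_i\in\mathcal E]$. Applying (\ref{a}) to $\one$ and to $v$, we get
\begin{equation}\label{nu}
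\sum_i\nu_i\le Ck,\qquad\sum_i\nu_iT(v_i)^2\le Cb,\qquad\sum_{i\notin G}\nu_i\le Cb .
\end{equation}
The third bound follows from the second and from $|h|=d\le b$. If $i\notin h$, $\chi_i=1$ and $e_i\notin\mathcal E$, then $e_i$ lies strictly between $q$ and $\hat u_i$, and $|e_i-q|\ge1$. There are at most $b$ such indices, so (\ref{fit}) is proved. The Cauchy--Schwarz inequality and $\omega(|v_i|)\le(1+|v_i|\sqrt{k/b})\,\omega(\sqrt{b/k})$ also give
\begin{equation}\label{nu2}
\sum_{i\in G}\nu_i|v_i|\le C\sqrt{kb},\qquad\sum_{i\in G}\nu_i|v_i|\,\omega(|v_i|)\le C\xi .
\end{equation}

Let $i\in G$. Then $|\hat u_i|\le1$, and $\zeta_i=\eta_i-F(\hat u_i)$ satisfies $|\zeta_i|\le C\nu_i$. By Lemma \ref{L4}, the conditional density of $e_i$ is
$$f(z)\Big\{1+\zeta_i\,\frac{I[z<\hat u_i]-F(\hat u_i)}{F(\hat u_i)(1-F(\hat u_i))}\Big\},$$
and the factor in braces is at most $C\nu_i/\tau$. Each summand of $S_G(t)$ is, up to a $\mathcal G$-measurable sign, the indicator that $e_i$ lies between $t$ and $t+v_i$. Thus (\ref{t}) and (\ref{nu2}) imply
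\begin{equation}\label{var}
\operatorname{Var}(S_G(t)\mid\mathcal G)\le C\big(\sqrt{kb}\,f(t)/\tau+\xi\big).
\end{equation}
Replacing $f(z)$ by $f(t)$ and substituting $z=t+v_i-y$, we similarly find that $\E(S_G(t)\mid\mathcal G)$ equals
\begin{equation}\label{mean}
f(t)\sum_{i\in G}v_i+f(t)\sum_{i\in G}\zeta_i\int_0^{v_i}\frac{I[y>t-\bar u]-F(\hat u_i)}{F(\hat u_i)(1-F(\hat u_i))}\,dy+O(\xi).
\end{equation}
Since $\sum_iv_i=0$, the first term is at most $C\tau\sum_{i\notin G}|v_i|\le C\tau(K(v)+d)\le Cb$ in absolute value. We make three changes in the second term, each at a cost $O(b)$.

First, replace $F(\hat u_i)$ by $F(\bar u)$ in the integrand. The integrand equals $1/F(\hat u_i)$ or $-1/(1-F(\hat u_i))$, so it changes by at most $C|v_i|/\tau$. The cost is at most $C\sum_G\nu_iv_i^2\le Cb$.

Second, replace $\zeta_i$ by $I[e_i\le\bar u]-F(\bar u)$. The cost is at most $C\sum_G(|v_i|\chi_i+\tau v_i^2)$. Here
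$$\sum_{i\in G}|v_i|\chi_i\le\sum_{i=1}^n\int_0^{T(2v_i)}\{I[e_i\le\bar u+y]-I[e_i\le\bar u]\}\,dy\le Cb .$$
The first inequality holds term by term, each integral being nonnegative. The second follows from (\ref{W}) and from (\ref{b}), used with $w=2v$, $y_0=-1$ and both values of $\theta$.

Third, extend the sum to all $i$, with the upper limits $T(v_i)$. The cost is at most $C\sum_{i\notin G}\nu_i\le Cb$.

What remains is a combination, with bounded coefficients, of two sums of the form (\ref{b}) at the point $\bar u$, with $\theta=0$ and $w=v$. It is therefore $O(b)$. We have shown that $|\E(S_G(t)\mid\mathcal G)|\le C\xi$ on $\Omega_b$.

The event that this bound and (\ref{var}) both hold belongs to $\mathcal G$ and contains $\Omega_b$. On that event we apply Bernstein's inequality conditionally on $\mathcal G$, and obtain (\ref{key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
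We may assume that $b\ge d$, since otherwise $2p\,m(b)\ge1$. Consider first one window, with $d\le b\le ck$. Put $N(t)=\#\{i:e_i\le t\}$ and
$$R=\sqrt k\,r(b,k)=\xi+(kb)^{1/4}\sqrt{\log k}.$$
Then $R\ge k^{1/4}$, and $R/k$ is as small as we wish if $c$ is small. Apply Chernoff's bound to $N(\pm1/2)$ and to a partition of $[-2,2]$ into intervals of length about $R/(4k)$. By (\ref{W}), outside an event of probability $C/k$,
\begin{equation}\label{space}
\begin{gathered}
|Q_n(F(q))|\le\tfrac12\text{ for }|q|\le\tfrac14,\text{ and every subinterval of }[-2,2]\\
\text{of length }\ell\ge R/k\text{ contains at least }ck\ell\text{ errors.}
\end{gathered}
\end{equation}

Take a grid of $O(k)$ points $q$ in $[-1/4,1/4]$, with mesh at most $1/k$. At each of them use Lemma \ref{L5} with $t=\bar u$ and $x=2\log k$. Together with (\ref{count}), it shows that
$$|N(\bar u(\alpha))-n\alpha|\le d+\sum_{i\notin G}\chi_i+|S_G(\bar u)|\le CR$$
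at all grid levels $\alpha=F(q)$, outside an event of probability $\PP(\Omega_b^c)+C/k$. By (\ref{space}), $|\bar u(\alpha)-Q_n(\alpha)|\le CR/k$ at these levels. Between adjacent levels $n\alpha$ changes by at most $C$, so $Q_n$ changes by at most $CR/k$. Since $\bar u$ is monotone, the bound extends to all $|q|\le1/8$. The weight in (\ref{Delta}) is of order $\sqrt k$ there, so the weighted remainder is at most $Cr(b,k)$.

Now return to the original units. Take all centers $t_l\in[F^{-1}(a),F^{-1}(1-a)]$ with $\Lambda(t_l)=lc_2$, $l\in\mathbb Z$. If the constant $c_2$ is small, the intervals $|t-t_l|\le s_l/8$ cover $[F^{-1}(a),F^{-1}(1-a)]$. Moreover, $\tau_l\ge a/2$ and $\sum_l(a/\tau_l)^{1/4}\le C$. In the $l$-th window use $b_l=b(2\tau_l/a)^{1/4}$ in place of $b$. Then
$$d\le b_l\le2ck_l,\qquad r(b_l,k_l)\le Cr(b,na),\qquad\sum_l(d/b_l+1/k_l)\le Cd/b .$$
The middle bound holds under (F1) because $\tau_l/a$ is bounded, and under (F3) because $\omega(x)\asymp x$. Under (F1) the number of windows is bounded and $m(b_l)\le m(b)$. In both cases Lemma \ref{L3} shows that the exceptional probabilities add up to at most $Cd\,m(b)$.
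\end{proof}

\section{Properties of the averaged two-step regression quantile $\widetilde B_n(\alpha)$}

The R-estimator $\widetilde\bbe_{nR}$ minimizes Jaeckel's dispersion \cite{Jae} of the residuals $z_i=Y_i-\mathbf x_i^\top\mathbf b$. As in the computations of \cite{JSP}, we use the scores $A_n(i)=n\int_{(i-1)/n}^{i/n}\varphi_\lambda(u)du$. For these scores
$$\sum_iA_n(i)\,z_{n:i}=\min_t\sum_i\rho_\lambda(z_i-t),$$
so the R-estimators are exactly the slopes of the regression $\lambda$-quantiles. We resolve ties as before, by $\widetilde\bbe_{nR}=\widehat\bbe_n(\lambda)$. Then
$$\widetilde B_n(\alpha)-\mu_n=\big(e_i-v_i(\lambda)\big)_{n:\lceil n\alpha\rceil}.$$
Define $\widetilde\Delta_n(a)$ by (\ref{Delta}) with $\widetilde B_n$ in place of $\bar B_n$, and put $\Delta_n=\bar\Delta_n+\widetilde\Delta_n$. For fixed $\varepsilon$, the two relations (\ref{old}) together mean that $\Delta_n(\varepsilon)=o_p(1)$.

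\begin{theorem}\label{T2}
Under (F1) there are constants $c,C>0$, depending only on $F$, $\lambda$ and $a$, such that for every $n$, every design and every $b\in[1,cna]$,
$$\PP\{\Delta_n(a)>C\,r(b,na)\}\le C\,p\,m(b).$$
Under (F3) the constants do not depend on $a$. Consequently, for fixed $\varepsilon\in(0,1/2)$, the following hold uniformly over all designs.
\begin{enumerate}
\item[(i)] Under (F1), if $p$ is bounded, then
$$\Delta_n(\varepsilon)=O_p\big(\omega(n^{-1/2})+n^{-1/4}\sqrt{\log n}\,\big)=o_p(1).$$
\item[(ii)] Under (F2) and (\ref{iff}), $\Delta_n(\varepsilon)=o_p(1)$.
\item[(iii)] Under (F2), if $\E|e_1|<\infty$ and $p=o(n)$, then
$$\Delta_n(\varepsilon)=O_p\big(p/\sqrt n+(p/n)^{1/4}\sqrt{\log n}\,\big).$$
\item[(iv)] Under (F3), if $p=o(na_n)$, then
$$\Delta_n(a_n)=O_p\Big(\frac p{\sqrt{na_n}}+\Big(\frac p{na_n}\Big)^{1/4}\sqrt{\log(na_n)}\Big).$$
\end{enumerate}
\end{theorem}

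\begin{proof}
By Theorem \ref{T1}, it remains to bound $\widetilde\Delta_n(a)$, and we may assume that $b\ge d$. Let $v=v(\lambda)$ and
$$\widetilde N(t)=\#\{i:e_i-v_i\le t\},\qquad S(t)=\widetilde N(t)-N(t).$$
Use Lemma \ref{L5} with $q=0$ in an additional window, centered at $F^{-1}(\lambda)$. In this window $\tau\asymp s\asymp1$. A uniformly continuous density is bounded, so (\ref{t}) holds for every real $t$. On the event $\Omega_b$ of this window, at most $d+4K(v)\le Cb$ indices lie outside $G$. Hence, in the original units, for every fixed $t$ and every $x>0$,
\begin{equation}\label{S}
\PP\Big\{\Omega_b,\ |S(t)|>C\Big[\sqrt{nb}\,\omega\big(\sqrt{b/n}\big)+\big(x\sqrt{nb}\,f(t)\big)^{1/2}+x\Big]\Big\}\le2e^{-x}.
\end{equation}

Take the windows from the proof of Theorem \ref{T1}, and put $R_l=\sqrt{k_l}\,r(b_l,k_l)$. For $|t-t_l|\le2s_l$ and $x=2\log k_l$, the bracket in (\ref{S}) is at most $CR_l$. Under (F1) this holds because $k_l\asymp n$. Under (F3) the first term is $O(b)$, and $\sqrt n f(t)\le C\sqrt{k_l}$, because a Lipschitz density satisfies $f^2\le C\min(F,1-F)$.

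Apply (\ref{S}) on a grid of mesh $s_l/k_l$ in each interval $|t-t_l|\le2s_l$. Outside an event of probability
$$\PP(\Omega_b^c)+C\sum_lk_l^{-1}\le Cd\,m(b),$$
we have $|S|\le CR_l$ on the $l$-th grid for every $l$, and (\ref{space}) holds in every window.

Let $|F^{-1}(\alpha)-t_l|\le s_l/8$. Choose grid points $t^-<Q_n(\alpha)<t^+$ whose distances from $Q_n(\alpha)$ lie between $Ms_lR_l/k_l$ and $2Ms_lR_l/k_l$. If the constant $M$ is large, (\ref{space}) gives $\widetilde N(t^-)<n\alpha\le\widetilde N(t^+)$. So $\widetilde B_n(\alpha)-\mu_n\in(t^-,t^+]$. The weighted remainder is therefore at most $Cr(b_l,k_l)\le Cr(b,na)$, which proves the inequality.

For (i), take for $b$ a large constant and use $m(b)\to0$. For (iii) and (iv), take for $b$ a large multiple of $p$ and use $m(b)\le C/b$; under (F3) the mean is finite by (\ref{tail}).

For (ii), let $z_1,z_2,\dots$ be nonnegative and i.i.d. The Laplace transform shows that $n^{-1/2}\sum_{i\le p}z_i\to0$ in probability if and only if $p\,\E\min(1,z_1/\sqrt n)\to0$. Since $\E\min(1,|e_1|/b)\asymp m(b)$ for $b\ge1$, condition (\ref{iff}) is equivalent to
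\begin{equation}\label{iff2}
p\,m(\sqrt n)\to0 .
\end{equation}
Take $b=\delta_n\sqrt n$, where $\delta_n^2=p\,m(\sqrt n)$. For large $n$ we have $1\le b\le cn\varepsilon$ and $p\,m(b)\le\delta_n$. Moreover, $r(b,n\varepsilon)\to0$.
\end{proof}

\begin{remark}
Finite Fisher information implies $\omega(x)=O(\sqrt x)$ as $x\to0$, and the positivity of $f(F^{-1}(\alpha))$ is also used in \cite{JSP}. For the error laws of that paper, part (i) thus removes all assumptions on the regressors and improves $o_p(n^{-1/2})$ in (\ref{old}) to $O_p(n^{-3/4}\sqrt{\log n})$. Random regressors independent of the errors are covered by conditioning.
\end{remark}

\begin{remark}
For bounded $p$, the choice of the scores and of the minimizer is immaterial. The bound (i) holds for any slope estimator $\widetilde\bbe$ for which $v_i=(\mathbf x_i-\bar{\mathbf x}_n)^\top(\widetilde\bbe-\bbe)$ satisfies $K(v)=O_p(1)$. Indeed, for nonrandom centered $v\in W$ with $K(v)\le M$, the sum $S(t)$ has mean $O(\sqrt n\,\omega(n^{-1/2}))$ and variance $O(\sqrt n)$. The sets $\{(e,i):e\le t+v_i\}$ form a VC class of bounded index. The usual maximal inequality therefore bounds $S(t)-\E S(t)$ by $O_p(n^{1/4}\sqrt{\log n})$, uniformly in $t$ and $v$, and we invert as above. It is for growing $p$ that the conditioning is needed.
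\end{remark}

The functional (\ref{ES}) involves all levels down to $0$, so (\ref{old}) alone does not justify its estimation. Lemma \ref{L3} does, with a smaller remainder.

\begin{corollary}
Let (F1) hold, $\E|e_1|<\infty$ and $p=o(n)$, and fix $\alpha\in(0,1)$. Then, for $B_n=\bar B_n$ and for $B_n=\widetilde B_n$, uniformly over all designs,
$$\int_0^\alpha\{B_n(z)-\mu_n-Q_n(z)\}\,dz=O_p(p/n).$$
\end{corollary}

\begin{proof}
Minimize $\sum_i\rho_\alpha(e_i-u_i)$ over each of the sets $W$, $\R\one$ and $v(\lambda)+\R\one$. Each minimum is concave in $\alpha$ and tends to $0$ as $\alpha\to0$. Its derivative is a.e.\ equal to $n(\bar e-g(\alpha))$, where $g$ is $\bar B_n-\mu_n$, $Q_n$ and $\widetilde B_n-\mu_n$, respectively. So it suffices to show that each minimum equals $\sum_i\rho_\alpha(e_i-q)+O_p(p)$, where $q=F^{-1}(\alpha)$.

The lower bound follows from (\ref{c}) in the window centered at $q$. For the upper bound, take $u=q\one$ in the first two cases and $u=q\one+v(\lambda)$ in the third. By (\ref{b}), $L_q(w)\le CK(w)+O_p(p)$ uniformly in $w\in W$. By (\ref{fit}), $K(v(\lambda))=O_p(p)$.
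\end{proof}

\section{Lower bounds and illustrations}

We now show that the rate in Theorem \ref{T2}(iii) and condition (\ref{iff}) cannot be improved. The examples are one-way layouts, in which $W$ consists of the vectors constant on each of $d$ groups. There $\hat u_i(\alpha)$ is the sample $\alpha$-quantile of the errors in the group containing $i$. Fix $0<\varepsilon<\min(\lambda,1-\lambda)$, and write $X_n\succeq x_n$ if $x_n/X_n=O_p(1)$.

\begin{theorem}\label{T3}
Under (F1), $\widetilde\Delta_n(\varepsilon)\succeq p/\sqrt n$ for every sequence of designs. In the one-way layout whose group sizes differ by at most $1$,
$$\widetilde\Delta_n(\varepsilon)\succeq p/\sqrt n+(p/n)^{1/4}\sqrt{\log n}.$$
\end{theorem}

\begin{proof}
By Lemma \ref{L4}, exactly $p+1$ of the residuals $e_i-v_i(\lambda)$ equal $\bar u(\lambda)$. Let $p'=\min(p,\lfloor cn\rfloor)$ with $c$ small. By (\ref{count}), $\widetilde B_n$ is constant over $p'+1$ consecutive ranks, all within distance $p'+1$ of $n\lambda$. The corresponding $p'$ spacings of the errors contain one of a bounded number of fixed blocks of $\lceil p'/2\rceil$ spacings. Since $f$ is bounded, each block has length $\succeq p'/n\asymp p/n$. This proves the first claim.

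For the second claim we may assume that $p\le n^{2/5}$, since otherwise $p/\sqrt n$ dominates. Let $\hat q_1,\dots,\hat q_d$ be the $\lambda$-quantiles of the groups, and put $\ell=\sqrt{d/n}\log n$. By Hoeffding's inequality, with probability tending to $1$, all $\hat q_j$ lie within $\ell/2$ of $F^{-1}(\lambda)$, and so $\max_i|v_i|\le\ell$. The $\hat q_j$ are independent and asymptotically normal on the scale $\sqrt{d/n}$. Hence
$$V=\sum_i|v_i|\ge\lfloor n/d\rfloor\sum_{j\le d/2}|\hat q_{2j}-\hat q_{2j-1}|\succeq\sqrt{nd}.$$
We condition on $\mathcal G$, and assume that the $\hat q_j$ are as above and that $V\ge\delta\sqrt{nd}$ for a fixed $\delta>0$.

Choose $\lceil n^{1/4}\rceil$ disjoint intervals $U_j=[t_j-2\ell,t_j+2\ell]$ in a fixed compact subinterval of $(F^{-1}(\varepsilon),F^{-1}(\lambda))$. At least a fraction $\lambda/2$ of each group has $e_i<\hat u_i$, and each such error falls into $U_j$ with probability of order $\ell$. By Chernoff's bound, $\sum_{i:\,e_i\in U_j}|v_i|/\ell\ge cV$ for all $j$, with probability tending to $1$.

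Condition also on which interval, if any, contains each error. The variables $S(t_j)$ are then independent. Each is a sum of independent signed Bernoulli variables, one for each $e_i\in U_j$, with probabilities $(1+o(1))|v_i|/(4\ell)$. Its variance is thus $V_j\ge cV$. Whatever its mean is, the Berry--Esseen theorem gives, for large $n$,
$$\PP\big\{|S(t_j)|>\tfrac12\sqrt{V_j\log n}\big\}\ge1-\Phi\big(\tfrac12\sqrt{\log n}\big)-O(n^{-1/4})\ge n^{-1/7}.$$
By independence, $\max_j|S(t_j)|\succeq(nd)^{1/4}\sqrt{\log n}$.

Finally, let $y=\delta'n^{-1}(nd)^{1/4}\sqrt{\log n}$ with $\delta'>0$. Suppose that $|\widetilde B_n-\mu_n-Q_n|\le y$ on $[\varepsilon,1-\varepsilon]$. Outside an event of probability $o(1)$, it follows that $|S(t_j)|\le N(t_j+y)-N(t_j-y)\le Cny$ for all $j$. The limit superior of the probability of this tends to $0$ as $\delta'\to0$.
\end{proof}

\begin{theorem}\label{T4}
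Under (F2), the following statements about a sequence $p=p_n<n$ are equivalent:
\begin{enumerate}
\item[(a)] $\widetilde\Delta_n(\varepsilon)=o_p(1)$ for every sequence of designs with $p$ regressors;
\item[(b)] $\bar\Delta_n(\varepsilon)=o_p(1)$ for every such sequence;
\item[(c)] condition (\ref{iff}) holds.
\end{enumerate}
Under (F3), if $a_n\to0$, then $\bar\Delta_n(a_n)=o_p(1)$ for every such sequence if and only if $p^2=o(na_n)$. The same is true of $\Delta_n(a_n)$.
\end{theorem}

\begin{proof}
Sufficiency follows in all cases from Theorem \ref{T2}. For necessity, notice that $\E\min(1,|e_2-e_1|/b)\asymp m(b)$ for $b\ge1$. In view of (\ref{iff2}), statement (c) is therefore equivalent to
\begin{equation}\label{pairs}
D_n=\sum_{j=1}^p|e_{2j}-e_{2j-1}|=o_p(\sqrt n).
\end{equation}
We use two layouts. The first has $p$ singletons and the second has $p$ pairs. In both, the remaining observations form one more group.

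Assume (b). If $p>n/3$ along a subsequence, take the first layout. There $\bar B_n(1-\varepsilon)-\bar B_n(\varepsilon)$ is at most $\frac23\{F^{-1}(1-\varepsilon)-F^{-1}(\varepsilon)\}+o_p(1)$, which contradicts (b). So $p\le n/3$ eventually, and we can take the second layout. At $\alpha=1/2$ the fit of each pair jumps from its minimum to its maximum, so $\bar B_n$ jumps by at least $2D_n/n$. The jump of $Q_n$ at this point is $O_p(1/n)$. This gives (\ref{pairs}).

Assume (a). Then $p=o(\sqrt n)$ by Theorem \ref{T3}. In either layout, let $\hat q_0$ be the $\lambda$-quantile of the large group. The numbers $e_i-\hat u_i(\lambda)+\hat q_0$ differ from $e_i$ for at most $2p$ indices. Hence
\begin{align*}
\widetilde B_n(\lambda)-\mu_n-Q_n(\lambda)&=\bar u(\lambda)-\hat q_0+O_p(p/n)\\
&=n^{-1}{\textstyle\sum'}\hat u_i(\lambda)+O_p(p/n),
\end{align*}
where $\sum'$ runs over the observations in the small groups. The first layout gives $\sum_{i\le p}e_i=o_p(\sqrt n)$, and hence also $\sum_{i\le2p}e_i=o_p(\sqrt n)$. The second gives $\sum_{i\le2p}e_i\pm D_n=o_p(\sqrt n)$, with the sign determined by $\lambda$. Again (\ref{pairs}) follows.

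Now let (F3) hold and let $\bar\Delta_n(a_n)=o_p(1)$ for all designs. Then (b) holds, so $p=o(\sqrt n)$. Suppose that $na_n\le Mp^2$ along a subsequence, with $M\ge2$. We may assume that $p$ is constant or tends to infinity along it. Choose integers $g\sim n/(2Mp^2)$. If $p$ is constant, choose $g$ not dividing $n$; this is possible because $g(g+1)>n$. Take $p$ groups of size $g$ and one remaining group.

At the level $1/g\in(a_n,1/2)$, the process $\bar B_n$ jumps by at least $(g/n)\sum_{j\le p}\Gamma_j$, where $\Gamma_j$ is the gap between the two smallest errors of group $j$. The values of $\Lambda+\log g$ at these two errors converge in law to the logarithms of the first two points of a Poisson process. Since $dt=\sigma\,d\Lambda$ and $\log\sigma$ is a Lipschitz function of $\Lambda$, we have $\Gamma_j\succeq\sigma_g$, where $\sigma_g=\sigma(F^{-1}(1/g))$. The $\Gamma_j$ are identically distributed, so $\sum_j\Gamma_j\succeq p\sigma_g$.

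The weight in (\ref{Delta}) at $1/g$ is of order $\sqrt{n/g}/\sigma_g$. Thus the weighted jump of $\bar B_n$ is $\succeq p\sqrt{g/n}\asymp1$. If $p$ is constant, $Q_n$ has no jump at $1/g$. Otherwise its jump is at most one spacing, of weighted size $O_p(\sqrt{g/n})=o_p(1)$. This contradicts $\bar\Delta_n(a_n)=o_p(1)$.
\end{proof}

By (\ref{iff2}), the exact range of $p$ in which (\ref{old}) holds for all designs is, under (F2), as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Error distribution & Range of $p$\\
\hline
finite mean (normal, logistic, Gumbel) & $p=o(\sqrt n)$\\
Cauchy & $p=o(\sqrt n/\log n)$\\
$\PP(|e_1|>t)\asymp t^{-\gamma}$, $0<\gamma<1$ & $p=o(n^{\gamma/2})$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

The processes $\bar B_n$ and $\widetilde B_n$ reproduce the empirical quantile function of the unobservable errors, up to the shift $\mu_n$, without any condition on the configuration of the covariates. For a Lipschitz density, the only restriction is (\ref{iff}), which links the number of covariates to the tails of the errors and is also necessary. If the mean is finite and $p^2/n\to0$, the expected shortfall computed from either process agrees, up to that shift and $o_p(n^{-1/2})$, with the one computed from the errors. Under (F3) both processes can be used at all levels with $n\alpha(1-\alpha)\gg p^2$. This range is exact for $\bar B_n$; we have not determined whether $\widetilde B_n$ alone can be used further in the tails.

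\end{document}
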